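# Price of Anarchy and Price of Queueing in Multi-Stage Machine Scheduling Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy jobs in a multi-stage scheduling game lose time for two reasons: they choose their own machines, and the machines serve them first-come-first-serve. We separate the two effects. The *price of queueing* is the worst-case ratio between the best makespan that a planner can reach by choosing only the machines and the optimal makespan. We consider $k$ stages of at most $m$ machines each, with all jobs released at time zero in an order that the planner does not control.

On related machines, where a job keeps its size in every stage, we prove that the price of anarchy of greedy (earliest-completion) choices is $\Theta(\log m)$ for every $k$. The price of queueing is $\Theta(\min\{k,\log m/\log\log m\})$. In a deep pipeline, full control over the routes therefore improves the worst-case guarantee by only a factor $\Theta(\log\log m)$, although it removes the whole loss in a single stage. For restricted scheduling, the two prices are $\Theta(\min\{m,k+\log m\})$ and $\Theta(\min\{k,m\})$. For unrelated machines, they are exactly $km$ and $k$.

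## 1 Introduction

Factories and computing services often pass every job through a fixed sequence of stages, each with several parallel machines. Usually nobody plans the whole process. A job that reaches a stage takes the machine that will finish it soonest, and each machine serves its queue in order of arrival. Chen and Huang [3] modeled this as the multi-stage machine scheduling game. They proved that if the machines within each stage are identical, the greedy makespan is less than three times the optimum, however many stages there are.

An operator who is unhappy with the greedy outcome might take the choice of machines away from the jobs. In a single stage, this recovers the optimum, because the order of jobs on a machine does not affect the makespan. In a pipeline, the order matters. A large job may wait behind many small jobs in one stage and then hold up a still larger job in the next. This leads to our question: *how much of the loss remains when a planner chooses every route, but the queues stay first-come-first-serve?*

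We call the remaining loss the price of queueing. On identical machines it is below $3$ by [3]. We determine its order for the other three standard machine types, together with that of the price of anarchy. In deep pipelines of related or restricted machines, the queues alone force almost the same worst case as greedy play.

### 1.1 Related Work

Single-stage greedy scheduling is well understood for the four usual machine types.

- *Identical machines.* Its worst-case ratio is $2-\frac1m$ [7].
- *Related machines.* Its ratio is $\Theta(\log m)$ [1]. The ratio is below $3$ if one machine is fast and the others have equal speed [4].
- *Restricted scheduling.* Its ratio is $\Theta(\log m)$ [2].
- *Unrelated machines.* Its ratio is $\Theta(m)$ [1].

On related machines, an online planner achieves a constant ratio [1], and so do selfish jobs that face dynamic prices [5].

The closest multi-stage work is [3], which leaves all machine types other than identical machines open. Applying the single-stage bound to each stage gives only $O(k\log m)$ on related machines. Gonzalez and Sahni [6] proved the tight ratio $k$ for busy schedules in flow shops with one machine per stage and arbitrary execution times. Centralized heuristics for flow shops with related machines appear in [8, 13]. Schmand, Schürenberg and Strehler [11] bounded by $2$ the price of anarchy of uniformly fastest route equilibria for unit packets on a chain of parallel links. Leighton, Maggs and Rao [9] constructed near-optimal schedules for packets with fixed paths, and showed that simple local queueing rules can be much worse.

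Our proofs borrow three ideas. We propagate a bound on release times from stage to stage, as in [3]. We trade the number of classes against their width, as Li [10] does for precedence constraints on related machines. Finally, our routing analysis follows the "pay multiplexing only once" argument of network calculus [12].

### 1.2 Our Contributions

Our main results concern related machines.

First, the price of anarchy under greedy choices is $O(\log m)$, independently of the number of stages. This matches the single-stage lower bound and settles the related-machine case left open in [3]. Depth can still hurt for special speed patterns. With one fast machine and otherwise equal machines in each stage, the ratio is below $3$ for one stage but $\Omega(\min\{k,\log m\})$ for $k$ stages.

Second, the price of queueing is $\Theta(\min\{k,\log m/\log\log m\})$. The lower bound holds against a planner who knows the entire instance. The upper bound uses a routing in which some job classes share the fast machines, while the others pass through deliberately narrow lanes.

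We also give tight bounds for restricted and unrelated machines. All results are worst-case guarantees for a given initial order of the jobs.

Section 2 defines the model. Sections 3 and 4 treat the two prices on related machines. Section 5 treats the remaining machine types and collects the results in Table 1.

## 2 Preliminaries

There are $n$ jobs and $k$ stages. Stage $i$ has $m_i\le m$ machines. Each job is executed without preemption on one machine of every stage, in stage order. All jobs are released into stage 1 at time $0$. The completion time of a job in one stage is its release time in the next.

On **related machines**, job $j$ has size $p_j>0$ and stage $i$ has speeds $s_{i,1}\ge\dots\ge s_{i,m_i}>0$. Job $j$ takes time $p_j/s_{i,\alpha}$ on machine $\alpha$. The *volume* of a set of jobs is its total size. We write $W$ for the total volume and $p_{\max}$ for the largest size.

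In **restricted scheduling**, all machines of stage $i$ have speed $s_i$, but each job may use only a given nonempty subset of them. On **unrelated machines**, execution times are arbitrary positive numbers or $\infty$, and each job has a finite option in each stage.

A *routing* selects one machine for every job in every stage. Under the first-come-first-serve (FCFS) rule, each machine executes its jobs in order of release and is never idle while one of them waits. An instance includes an *initial order* of the jobs, which breaks ties between release times.

A *greedy* job, when released into a stage, chooses a machine that minimizes its completion time in that stage, with ties broken arbitrarily. On identical machines, this gives the completion times of the least-load rule of [3].

We compare three makespans:

- $T_{\rm equ}$, the largest FCFS makespan that greedy choices can produce;
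- $T_{\rm route}$, the smallest FCFS makespan over all routings;
- $T_{\rm opt}$, the smallest makespan over all schedules, FCFS or not.

Over instances with at most $k$ stages and at most $m$ machines per stage, define
$$\mathrm{PoA}(k,m)=\sup\frac{T_{\rm equ}}{T_{\rm opt}},\qquad \mathrm{PoQ}(k,m)=\sup\frac{T_{\rm route}}{T_{\rm opt}}.$$
As in [3], "price of anarchy" refers to greedy choices, not to Nash equilibria. Asymptotic statements assume $m\ge3$ and hide only absolute constants.

Clearly $T_{\rm opt}\le T_{\rm route}\le T_{\rm equ}$. For every machine type we also have
$$T_{\rm route}\le k\,T_{\rm opt}.\tag{1}$$
Indeed, with the routing of an optimal schedule, each stage finishes at most $T_{\rm opt}$ after its last release.

Finally, suppose that each job has a weight $w_j\ge0$. We call times $(a_j)$ **$T$-paced** if the jobs can be numbered so that
$$a_j\le T+\sum_{l<j}w_l\qquad\text{for all }j.\tag{2}$$

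## 3 Price of Anarchy of Multi-Stage Greedy Scheduling on Related Machines

We first show that a greedy stage turns paced release times into paced completion times. The weights must be the same in every stage, and we obtain them from a partition of the jobs into few classes. We begin with Lemma 2 of [3], stated for general weights.

**Lemma 1.** *If $(a_j)$ is $T$-paced, then (2) holds for every numbering in which the times are nondecreasing.*

*Proof.* Fix a job $j$. Let $A$ consist of $j$ and the jobs after it in the nondecreasing numbering. Let $f$ be the first job of $A$ in a numbering that satisfies (2). Then $a_j\le a_f\le T+\sum_{l\notin A}w_l$. ∎

For upper bounds, we scale all speeds so that $T_{\rm opt}=1$. Every stage then has total speed at least $W$, and
$$\sum_{i=1}^k\frac{p_{\max}}{s_{i,1}}\le1.\tag{3}$$
For $0<v\le W$, let $h_i(v)$ be the least $h$ with $s_{i,1}+\dots+s_{i,h}\ge v$. Let $\sigma_i(v)$ be the speed of machine $h_i(v)$ in stage $i$. Put
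$$\mu=\min\Big\{m,\ \max_i\frac{s_{i,1}}{s_{i,m_i}}\Big\}.$$

**Lemma 2.** *Let $T_{\rm opt}=1$ and let $K\ge2$ be an integer. The jobs can be partitioned into $L\le1+\lceil\log_K\mu\rceil$ classes $J_1,\dots,J_L$, with numbers $0<v_b\le W/2$, such that:*

*(a) $v_{b+1}\ge2v_b$ for $b<L$;*

*(b) $J_b$ has volume at most $4v_b$;*

*(c) the times $t_{i,b}=\max_{j\in J_b}p_j/\sigma_i(v_b)$ satisfy $\sum_i t_{i,b}\le2K$ for every $b$.*

*Proof.* Let $F(v)=\sum_i1/\sigma_i(v)$, which is nondecreasing in $v$. We need two estimates.

First, let $Q>0$ be the volume of the jobs of size at least $p$. The machines before $h_i(Q/2)$ have total speed less than $Q/2$. Hence an optimal schedule executes a volume of at least $Q/2$ of these jobs on machines of speed at most $\sigma_i(Q/2)$, in every stage $i$. Multiply the total execution time of each of these jobs by its size, and sum. The result is at least $(Q/2)\,p\,F(Q/2)$. It is also at most $Q$, since every job finishes by time $1$. Therefore
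$$p\,F(Q/2)\le2.\tag{4}$$

Second, we claim that $\sigma_i(W/2)\ge s_{i,1}/m$. This is clear if $h_i(W/2)=1$. Otherwise $s_{i,1}<W/2$, while the machines from $h_i(W/2)$ onward have total speed more than $W/2$. Then $\sigma_i(W/2)>W/(2m)>s_{i,1}/m$. Since also $\sigma_i(W/2)\ge s_{i,m_i}$, inequality (3) gives
$$p_{\max}F(W/2)\le\mu.\tag{5}$$

Let $g=\lceil\log_K\mu\rceil$. For $q=1,\dots,g$, band $q$ contains the jobs with size in $(p_{\max}K^{-q},\,p_{\max}K^{1-q}]$. Band $g+1$ contains the remaining jobs. For a nonempty band, let $Q$ be the volume of this band and all earlier ones. Label the band with the largest integer power of two $v\le Q/2$, so that $Q<4v$.

Every job $j$ in the band satisfies $p_jF(v)\le2K$. For the first $g$ bands, this follows from (4) applied to the smallest size in the band. For the last band, it follows from (5). Merge bands with equal labels into classes, and number the classes by increasing label. Properties (a)–(c) follow. ∎

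Give each job $j\in J_b$ the weight $w_j=4p_j/v_b$. By (b), the total weight is at most $16L$. In the next lemma, the loss in a stage is measured by that stage's own times $t_{i,b}$. This is what removes the dependence on $k$.

**Lemma 3.** *If the release times in stage $i$ are $T$-paced and the jobs are greedy, then the completion times in stage $i$ are $\big(T+2\sum_bt_{i,b}\big)$-paced.*

*Proof.* We omit the stage index. Number the jobs in the order in which they choose, and let $r_j$ and $c_j$ be their release and completion times. By Lemma 1,
$$r_j\le\theta_j:=T+\sum_{l<j}w_l.$$

We construct a function that bounds the unfinished work. Define $\ell_1,\dots,\ell_L$, in this order, by
$$\ell_b=t_b+\frac1{4v_b}\sum_{d\le b}v_d\ell_d.\tag{6}$$
The coefficient of $\ell_b$ on the right is $1/4$, so the solution is unique and $\ell_b\ge t_b$. By (a), $\sum_{b\ge d}v_d/v_b\le2$. Summing (6) gives $\sum_b\ell_b\le\sum_bt_b+\frac12\sum_b\ell_b$, and hence $\sum_b\ell_b\le2\sum_bt_b$.

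Let $x_b=\ell_b+\dots+\ell_L$ and $x_{L+1}=0$. Let $\phi$ equal $v_b/4$ on $[x_{b+1},x_b)$ and $0$ on $[x_1,\infty)$. Put $B(x)=\int_x^\infty\phi$. Then
$$\phi\ge v_b/4\ \text{ on }[0,x_b),\qquad B(x_{b+1})=v_b(\ell_b-t_b).\tag{7}$$

Let $U_j(y)$ be the volume of work on jobs $1,\dots,j-1$ that is executed after time $y$. We prove by induction on $j$ that
$$U_j(\theta_j+x)\le B(x)\qquad\text{for all }x\ge0.\tag{8}$$
This is trivial for $j=1$. Assume that it holds for $j$, and let $j\in J_b$.

Let $f_\alpha$ be the time at which machine $\alpha$ finishes its jobs among $1,\dots,j-1$, or $0$ if it has none. All these jobs are released by $\theta_j$, so
$$U_j(y)=\sum_\alpha s_\alpha\max\{f_\alpha-y,0\}\qquad\text{for }y\ge\theta_j.$$
Take $y=\theta_j+x_{b+1}$. The first $h(v_b)$ machines have total speed at least $v_b$. By (7) and (8), one of them satisfies
$$f_\alpha\le y+\ell_b-t_b=\theta_j+x_b-t_b.$$
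Job $j$ is also released by this time, and it needs at most $t_b$ on that machine. Since it is greedy,
$$c_j\le\theta_j+x_b.\tag{9}$$

Now fix $x\ge0$, and recall that $\theta_{j+1}=\theta_j+w_j$.

**Case I: $x+w_j\ge x_b$.** By (9), job $j$ is finished at time $\theta_{j+1}+x$. Hence
$$U_{j+1}(\theta_{j+1}+x)\le B(x+w_j)\le B(x).$$

**Case II: $x+w_j<x_b$.** By (7), $B(x)-B(x+w_j)\ge w_jv_b/4=p_j$. Hence
$$U_{j+1}(\theta_{j+1}+x)\le B(x+w_j)+p_j\le B(x).$$

This proves (8), and therefore (9), for every job. The lemma follows from $x_b\le x_1\le2\sum_dt_d$. ∎

We now turn to the bounds. The single-stage result of [1] already gives $\mathrm{PoA}(k,m)=\Omega(\log m)$. The following instance reaches this order using only stages whose own worst-case ratio is constant. We will use it again in Section 4.

**Theorem 1.** *For integers $L\ge1$ and $K\ge2$, there is a related-machine instance $I(L,K)$ with $L$ stages and at most $K^{3L}$ machines per stage such that*
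$$T_{\rm opt}\le\frac{K+1}{K-1}\qquad\text{and}\qquad T_{\rm equ}\ge L.$$
*Each stage has one fast machine, and its other machines have equal speed. Taking $K=2$, such instances have ratio $\Omega(\min\{k,\log m\})$.*

*Proof.* For $b=1,\dots,L$, there are $K^{3(L-b)}$ jobs of type $b$, each of size $K^{2b}$. Their volume is $V_b=K^{3L-b}$. The initial order is by increasing size. Stage $i$ has one fast machine of speed $V_i$ and $n$ slow machines of speed $K^{2i-1}$. We have $n+1\le K^{3L}$.

To bound $T_{\rm opt}$, execute all jobs of type $b$ on the fast machine of each stage $i\le b$ during
$$\Big[\frac{K^{i-b}}{K-1},\ \frac{K^{i-b+1}}{K-1}\Big).$$
This interval has the required length $V_b/V_i=K^{i-b}$. For fixed $i$ the intervals are disjoint, and for fixed $b$ they are consecutive. Thus type $b$ finishes stage $b$ by time $K/(K-1)$. In each later stage, every job of type $b$ gets a slow machine to itself. These stages take at most
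$$\sum_{i>b}K^{2(b-i)+1}\le\frac{K}{K^2-1}\le\frac1{K-1}.$$

Now consider greedy jobs. If one job chooses before a strictly larger one, then it completes the stage strictly earlier, because it could have taken the machine that the larger job takes. So the types pass every stage in increasing order.

Suppose that all jobs of type $i$ enter stage $i$ at time $i-1$ or later. If one of them uses a slow machine, it takes time $K$. Otherwise they all use the fast machine, which takes total time $1$. In both cases, the last job of type $i$ completes at time $i$ or later, and so does every job of a higher type. Induction gives $T_{\rm equ}\ge L$. ∎

**Theorem 2.** *On related machines, for any number of stages,*
$$T_{\rm equ}\le24\,\big(1+\lceil\log_2\mu\rceil\big)\,T_{\rm opt}.$$
*Consequently, $\mathrm{PoA}(k,m)=\Theta(\log m)$ for every $k$.*

*Proof.* Scale to $T_{\rm opt}=1$ and apply Lemma 2 with $K=2$. The release times in stage 1 are $0$-paced. Applying Lemma 3 in every stage shows that the final completion times are $T$-paced for
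$$T=2\sum_b\sum_it_{i,b}\le8L.$$
The total weight is at most $16L$, so $T_{\rm equ}\le24L$. The matching lower bound is that of [1]. ∎

In particular, the ratio is constant whenever the speeds within each stage differ by a bounded factor.

## 4 Price of Queueing on Related Machines

A planner can escape the instance $I(L,2)$ by moving some jobs to slow machines so that larger jobs overtake them. Increasing $K$ makes this too expensive.

**Theorem 3.** *The instance $I(L,K)$ has $T_{\rm route}\ge\min\{K,L\}$. Consequently, on related machines,*
$$\mathrm{PoQ}(k,m)=\Omega\Big(\min\Big\{k,\frac{\log m}{\log\log m}\Big\}\Big),\qquad\lim_{m\to\infty}\mathrm{PoQ}(k,m)=k.$$

*Proof.* Fix a routing. If a job of type $b\ge i$ uses a slow machine in stage $i$, that operation alone takes $K^{2(b-i)+1}\ge K$.

Otherwise, in every stage $i$, all jobs of type at least $i$ use the fast machine. We claim that they reach it in the initial order and no earlier than time $i-1$. This holds for $i=1$. If it holds for $i$, then FCFS preserves their order, and the jobs of type $i$ occupy the machine for total time $1$. The last job of type $i$ and all jobs of higher types therefore complete at time $i$ or later. The claim follows, and the makespan is at least $L$.

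With $K=\max\{L,2\}$, the ratio is at least $L/3$. This choice is available whenever $L\le k$ and $K^{3L}\le m$, which gives the first bound. For the limit, take $L=k$, let $K\to\infty$, and use (1). ∎

For the matching upper bound, we will use Lemma 2 with a large $K$. There are then few classes, but each class may need total execution time of order $K$. Lemma 3 would add these times over the classes and give $O(KL)$. We construct a routing that achieves $O(K+L)$.

The routing divides each stage into *groups* of machines. A job sent to a group joins the machine of that group that first finishes its previously assigned jobs. A job then waits only while every machine of its group is busy.

**Lemma 4.** *Consider a group of total speed $R$ in which every operation takes at most $\tau$. For every real $u$, there is $u'\le u$ such that:*

*(a) every job released into the group before $u'$ completes before $u$;*

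*(b) the jobs released into the group at or after $u'$ and completed before $u$ have volume at least $R(u-u'-2\tau)$.*

*Proof.* Let $y=u-\tau$. Let $u'\le y$ be the smallest time such that all machines of the group are busy throughout $[u',y)$, where we allow this interval to be empty.

A job released before $u'$ also starts before $u'$. Otherwise all machines would be busy from its release until $u'$, contradicting minimality. The job thus completes before $u'+\tau\le u$, which proves (a).

It follows that during $[u'+\tau,y)$, all machines execute jobs released at or after $u'$. These jobs start before $y$, so they complete before $u$. This proves (b). ∎

**Theorem 4.** *On related machines, let $K\ge2$ be an integer with $K^K\ge\mu$. For any number of stages and any initial order,*
$$T_{\rm route}\le(106K+96)\,T_{\rm opt}.$$
*Consequently, $\mathrm{PoQ}(k,m)=\Theta(\min\{k,\log m/\log\log m\})$.*

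*Proof.* Scale to $T_{\rm opt}=1$ and take the classes of Lemma 2. There are $L\le K+1$ of them. Put $\varepsilon=1/(4L)$.

**The routing.** The *pool* of stage $i$ is the group of machines with speed at least $\varepsilon s_{i,1}$. Let $R_i$ be its total speed. An operation in the pool takes at most $q_i=p_{\max}/(\varepsilon s_{i,1})$, and (3) gives $\sum_iq_i\le1/\varepsilon$.

Class $b$ is *pooled* in stage $i$ if $v_b\le2R_i$. In that case, its jobs are sent to the pool. Each remaining class $b$, in increasing order of $b$, receives a private group called its *lane*. The lane takes the fastest unused machines until its total speed reaches $\varepsilon v_b/2$.

For such a class, every machine outside the pool has speed less than $\varepsilon R_i<\varepsilon v_b/2$. Hence
$$\text{the lane of class }b\text{ has total speed in }[\varepsilon v_b/2,\ \varepsilon v_b).\tag{10}$$
By Lemma 2(a), the pool and all lanes up to that of class $b$ have total speed less than $v_b/2+2\varepsilon v_b\le v_b$. Since $v_b<W$, the machines do not run out. Moreover, every machine in the lane precedes machine $h_i(v_b)$. An operation in the lane therefore takes at most $t_{i,b}$.

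**Tracing the last job's class backward.** Let $N_i^b(u)$ be the volume of the jobs of class $b$ that complete stage $i$ strictly before time $u$. Let $N_0^b(u)$ be the volume of $J_b$ if $u>0$, and $0$ otherwise.

Let $u_k$ be the makespan, and let $d$ be the class of a job that completes at $u_k$. We define $u_{k-1}\ge\dots\ge u_0$ as follows. Apply Lemma 4 with $u=u_i$ to the pool of stage $i$, using $\tau=q_i$. If $d$ is not pooled, apply it also to the lane of $d$, using $\tau=t_{i,d}$. Let $u_{i-1}$ be the smallest value $u'$ obtained, and put
$$\delta_i^b=N_i^b(u_i)-N_{i-1}^b(u_{i-1}).$$

By Lemma 4(a), $\delta_i^b\ge0$ for every pooled class $b$ and for $b=d$. Apply Lemma 4(b) to the group that determines $u_{i-1}$. Using (10), and $R_i\ge v_b/2$ for pooled classes, we obtain in either case
$$u_i-u_{i-1}\le2q_i+2t_{i,d}+\frac{2\delta_i^d}{\varepsilon v_d}+\sum_{b\text{ pooled in stage }i}\frac{2\delta_i^b}{v_b}.\tag{11}$$

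For class $d$, the sum over stages telescopes:
$$0\le\sum_i\delta_i^d=N_k^d(u_k)-N_0^d(u_0)\le4v_d.\tag{12}$$
Since $N_k^d(u_k)$ is less than the volume of $J_d$, so is $N_0^d(u_0)$. Hence $u_0\le0$, and it suffices to bound $X=u_k-u_0$.

**The contribution of a pooled class.** Fix $b$, and let $a,\dots,z$ be a maximal run of consecutive stages in which $b$ is pooled. A job completes stage $a-1$ before it completes stage $z$, so
$$\sum_{i=a}^z\delta_i^b=N_z^b(u_z)-N_{a-1}^b(u_{a-1})\le N_{a-1}^b(u_z)-N_{a-1}^b(u_{a-1}).$$

If $a=1$, the right side is at most $4v_b$. If $a>1$, it is the volume that leaves the lane of $b$ in stage $a-1$ during $[u_{a-1},u_z)$. This volume is executed entirely within $[u_{a-1}-t_{a-1,b},\,u_z)$. By (10), it is at most
$$\varepsilon v_b\,(u_z-u_{a-1}+t_{a-1,b}).$$
The intervals $[u_{a-1},u_z)$ of different runs are disjoint. Summing over the runs and using Lemma 2(c) gives
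$$\sum_{i:\ b\text{ pooled in stage }i}\delta_i^b\le4v_b+\varepsilon v_b(X+2K).\tag{13}$$

**Summing over the stages.** Inequalities (11)–(13) give
$$X\le\frac2\varepsilon+4K+\frac8\varepsilon+L\big(8+2\varepsilon(X+2K)\big)=48L+5K+\frac X2.$$
Thus $X\le96L+10K\le106K+96$.

The least $K\ge2$ with $K^K\ge m$ is $O(\log m/\log\log m)$. Together with (1) and Theorem 3, this determines the order of $\mathrm{PoQ}(k,m)$. ∎

## 5 Restricted and Unrelated Machines

On related machines, depth does not change the order of the price of anarchy. We now show that it enters additively in restricted scheduling, up to a cap of order $m$. On unrelated machines, it enters multiplicatively.

We use the theorem of Leighton, Maggs and Rao [9]. Suppose that packets follow given paths that repeat no edge, each path has at most $D$ edges, and each edge lies on at most $C$ paths. Then all packets can be delivered in $O(C+D)$ steps, with at most one packet crossing each edge in each step.

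**Theorem 5.** *In restricted scheduling,*
$$\mathrm{PoA}(k,m)=\Theta(\min\{m,\,k+\log m\}),\qquad\mathrm{PoQ}(k,m)=\Theta(\min\{k,m\}).$$

*Proof.* **Lower bounds.** Take $mk$ jobs of size $1$ and $k$ stages of $m$ unit-speed machines. We define the restrictions stage by stage. List the jobs in their FCFS order of release into stage $i$, and cut the list into $m$ blocks of $k$ consecutive jobs. Block $\alpha$ may use only machine $\alpha$. The instance has just one routing. Let $M$ be its makespan.

Fix a stage, and let $y_\alpha$ be the difference between the last and first release times in block $\alpha$. Then $\sum_\alpha y_\alpha\le M$. The $q$-th job of block $\alpha$ spends at least $q-y_\alpha$ in the stage. So the jobs spend a total time of at least $mk^2/2-kM$ there. Over all stages they spend at most $mkM$, and hence
$$M\ge\frac{mk^2}{2(m+k)}\ge\frac k4\min\{k,m\}.$$
Viewing machines as edges, we have $C=D=k$, so $T_{\rm opt}=O(k)$ by [9]. Both prices are therefore $\Omega(\min\{k,m\})$. The price of anarchy is also $\Omega(\log m)$ by [2].

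**The upper bound $O(k+\log m)$.** Scale to $T_{\rm opt}=1$. Every operation then takes at most $1$, and $W\le ms_i$ for all $i$. In the greedy schedule, let $D_i(t)$ be the volume of the jobs that complete stage $i$ after time $t$. Put $D_0(t)=0$ for $t\ge0$.

A job that completes stage $i$ after $t+5$ either is released after $t$ or waits throughout $[t,t+4]$. Let $Y$ be the volume of the jobs of the second kind. An optimal schedule uses at least $Y/s_i$ machines of stage $i$ for these jobs. A greedy job waits only while all its allowed machines are busy, so these machines are busy throughout $[t,t+4]$. Hence $4Y\le D_i(t)$, and
$$D_i(t+5)\le D_{i-1}(t)+\tfrac14D_i(t).$$

Induction on the integer $q\ge0$ gives $D_i(5q)\le4^i2^{-q}W$ for all $i$. For $q=2k+\lceil\log_2m\rceil$, the jobs still in the system at time $5q$ have volume at most $W/m\le\min_is_i$. Each stage clears them within one further time unit after it has received them all. Thus
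$$T_{\rm equ}\le11k+5\lceil\log_2m\rceil.$$

**The upper bound $O(m)$.** Use the weights $w_j=p_j/\min_is_i$, whose sum is at most $m$. Suppose that the release times in stage $i$ are $T$-paced, and consider a job that starts at time $S$. Let $u\le S$ be the smallest time such that some machine of the stage is busy at every moment of $[u,S)$.

All jobs released before $u$ have completed by $u$, and some job is released exactly at $u$. By Lemma 1, $u$ is at most $T$ plus the weight of the jobs released before $u$. Also, $S-u$ is at most the weight of the jobs that start in $[u,S)$. These two sets are disjoint, and all their jobs start before $S$.

Hence the start times are $T$-paced, and the completion times are $(T+p_{\max}/s_i)$-paced. Since $\sum_ip_{\max}/s_i\le1$, we get $T_{\rm equ}\le m+1$.

The upper bound on the price of queueing follows from (1) and $T_{\rm route}\le T_{\rm equ}$. ∎

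The last theorem combines the single-stage example of [1] with the flow shop phenomenon of [6]. Its statement about the price of queueing is essentially that of [6].

**Theorem 6.** *On unrelated machines, $\mathrm{PoA}(k,m)=km$ and $\mathrm{PoQ}(k,m)=k$.*

*Proof.* **Lower bounds.** Choose $0<2km\eta<\varepsilon<1$. There are $k$ families of $m$ jobs, initially ordered by family and then by index.

In stage $i$, job $j$ of family $i$ takes time $j$ on machine $j$. If $m\ge2$, it may instead take time $1+\varepsilon$ on machine $j-1$, where machine $0$ means machine $m$. In every other stage, the job has a *short* operation of length $\eta$ on machine $m$. All other execution times are infinite.

A schedule can first run all short operations that precede a job's own stage. It can then run all long operations simultaneously in time at most $1+\varepsilon$, followed by the remaining short operations. Thus $T_{\rm opt}\le1+\varepsilon+k^2m\eta$.

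For greedy jobs, we claim that the families $i,\dots,k$ enter stage $i$ in the initial order, within an interval $[r,r+km\eta]$ with $r\ge(i-1)m$. This holds for $i=1$, so assume it for $i$.

Suppose that the jobs $l<j$ of family $i$ have each chosen machine $l$. On machine $j$, job $j$ waits only for short operations, so it would complete by $r+j+2km\eta$. On its other machine, it would complete no earlier than $r+j+\varepsilon$. It therefore chooses machine $j$.

In particular, job $m$ completes on machine $m$ at time $r+m$ or later. All later families queue behind it, and they complete in order within the next $km\eta$ time units. This proves the claim and gives $T_{\rm equ}\ge km$.

Letting $\varepsilon\to0$ gives $\mathrm{PoA}(k,m)\ge km$. With one machine per stage there is only one routing, so $\mathrm{PoQ}(k,m)\ge k$.

**Upper bounds.** Suppose that all jobs enter a stage by time $T$. By induction on the order of choice, the $j$-th greedy job completes by $T$ plus the sum of the minimum execution times of the first $j$ jobs in that stage. This sum is at most $mT_{\rm opt}$. Hence $T_{\rm equ}\le km\,T_{\rm opt}$. The bound on the price of queueing is (1). ∎

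| Machine type | Price of anarchy, one stage | Price of anarchy, $k$ stages | Price of queueing, $k$ stages |
|---|---|---|---|
| Identical | $2-\frac1m$ [7] | at most $3-\frac1m$ [3] | at most $3-\frac1m$ [3] |
| Related | $\Theta(\log m)$ [1] | $\Theta(\log m)$ | $\Theta\big(\min\{k,\frac{\log m}{\log\log m}\}\big)$ |
| Restricted | $\Theta(\log m)$ [2] | $\Theta(\min\{m,k+\log m\})$ | $\Theta(\min\{k,m\})$ |
| Unrelated | $\Theta(m)$ [1] | $km$ | $k$ (see also [6]) |

*Table 1: Previous results and the results of Theorems 2–6. The price of anarchy refers to greedy choices.*

## 6 Conclusion and Future Work

We compared greedy play with a planner who chooses all routes through FCFS queues. On related machines, greedy play keeps its single-stage guarantee of $\Theta(\log m)$ at every depth. The planner's guarantee instead grows with depth, from $1$ to $\Theta(\log m/\log\log m)$. In restricted scheduling, the two guarantees have the same order once $k\ge\log m$. These are comparisons of worst cases, and on a particular instance the planner may gain much more.

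Two questions remain for related machines. Our lower bound on the price of queueing uses an unfavorable initial order, and we do not know whether choosing both the order and the routes gives a constant ratio. Also, the routing of Theorem 4 uses information about the whole instance. It would be interesting to know whether dispatchers that see only their own stage can match it.
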